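\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}{\lfloor nt \rfloor}
\newcommand{\ns}{\lfloor ns \rfloor}

\title{A Short Proof of the Limit Theorem for Random Walks\\
  in $\ell_p$-Spaces of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the following theorem of Jin. Let
  $p\in[1,\infty)$, and let the steps of a random walk in $\R^d$ have
  uncorrelated coordinates which, up to scaling, all follow one fixed
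  centred law with finite moment of order $2p$. As the number of steps
  and the dimension tend to infinity, the rescaled path with the
  $\ell_p$-metric converges in probability, in the Gromov--Hausdorff
  sense, to a multiple of the Wiener spiral. The proof consists of one
  truncation and one application of Doob's inequality, and is the same
  for all $p\in[1,\infty)$. A small addition shows that a finite moment
  of order $\max(p,2)$ is enough.
\end{abstract}

\section{Introduction}

For each $d\in\N$, let $X_1^{(d)},X_2^{(d)},\ldots$ be independent
identically distributed random vectors in $\R^d$. The associated random
walk and its path up to time $n$ are
\[
  S_0^{(d)}=0,\qquad S_k^{(d)}=X_1^{(d)}+\cdots+X_k^{(d)},\qquad
  \sZ_n^{(d)}=\{S_0^{(d)},\ldots,S_n^{(d)}\}.
\]
If the steps are centred and square integrable and $d$ stays fixed,
then by Donsker's theorem the scaling limit of the path is a random
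set, the range of a Brownian motion. Kabluchko and Marynych \cite{KM}
found that the randomness disappears if $d$ grows together with $n$.
For centred normalised steps with uncorrelated, individually negligible
coordinates and uniformly integrable squared norms, they proved that
$n^{-1/2}\sZ_n^{(d)}$ with the Euclidean metric converges in
probability to the Wiener spiral, that is, to $[0,1]$ with the metric
$\sqrt{|t-s|}$.

Convergence here refers to the \emph{Gromov--Hausdorff distance}. For
compact metric spaces $(E,\rho_E)$ and $(F,\rho_F)$ it can be written as
\begin{equation}
  \label{eq:GH}
  d_{GH}(E,F)=\frac12\,\inf_R\ \sup_{(x,y),(x',y')\in R}
  \big|\rho_E(x,x')-\rho_F(y,y')\big|,
\end{equation}
where $R$ runs over the subsets of $E\times F$ that project onto both
factors, see \cite[Theorem~7.3.25]{BBI}.

Jin \cite{Jin} obtained an analogous result for the $\ell_p$-metric,
$p\in[1,\infty)$, in the following model. Let $\xi$ be a random
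variable with $\E\xi=0$, $\E\xi^2=\sigma^2>0$ and
$\E|\xi|^{2p}<\infty$. Suppose that
\begin{equation}
  \label{eq:model}
  X_k^{(d)}=d^{-1/p}(\xi_{k,1},\ldots,\xi_{k,d}),
\end{equation}
where $\xi_{k,1},\ldots,\xi_{k,d}$ are uncorrelated and each of them
has the law of $\xi$. Their joint law is otherwise arbitrary and may
change with $d$. Write $M_r=\E|\gamma|^r$ for a standard normal
variable $\gamma$.

\begin{theorem}[Jin \cite{Jin}]
  \label{thm:main}
  Let $p\in[1,\infty)$, let the steps be as in \eqref{eq:model}, and
  let $d=d(n)\to\infty$ at any rate. Then the Gromov--Hausdorff
  distance between
  \[
    \big(n^{-1/2}\sZ_n^{(d)},\|\cdot\|_p\big)\quad\text{and}\quad
    \big([0,1],\,\sigma M_p^{1/p}\sqrt{|t-s|}\,\big)
  \]
  tends to zero in probability as $n\to\infty$.
\end{theorem}

The only earlier proof known to us is the one in \cite{Jin}. It first
estimates the variance of $\|S_n^{(d)}\|_p^p$ by means of univariate
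and bivariate moment convergence theorems. To get uniformity in time, it
then splits $\|S_k^{(d)}\|_p^p$ into an increasing process and a
martingale and estimates both parts, separately for $p>1$ and $p=1$.
The Euclidean form of this decomposition comes from \cite{KM} and is
also used for multiple sums in \cite{JMM}.

Our proof needs neither the moment convergence theorems nor the
decomposition, for two reasons. First, we truncate the function $|x|^p$
\emph{before} taking second moments, so that weak convergence of pairs
of coordinates is enough. This also gives uniformity over the pairs,
which matters because their joint laws may differ. Second, the
resulting convergence at fixed times holds in mean and its limit is a
constant. The excess of the norm over this constant is a submartingale
whose terminal mean tends to zero, so uniformity in time requires no
further moment estimate.

The reduction to a finite time grid is taken from \cite{KM,Jin}.
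Deriving a law of large numbers for bounded functions from the
asymptotic independence of pairs is a standard argument in the theory
of propagation of chaos, see \cite[Chapter~I, Proposition~2.2]{Sz}.

Section~\ref{sec:tools} recalls the three textbook facts from
probability that we use. In Section~\ref{sec:conv} we prove convergence
of the distances, first at fixed times and then uniformly, and deduce
Theorem~\ref{thm:main}. A closing remark weakens the moment assumption.

\section{Classical inequalities and the central limit theorem}
\label{sec:tools}

The first fact is a form of the Marcinkiewicz--Zygmund inequality. For
completeness we include a standard proof by symmetrisation.

\begin{lemma}[Moment bound. See Corollary~3.8.2 in \cite{Gut}]
  \label{lem:moment}
  Let $r\geq2$, and let $\eta_1,\ldots,\eta_k$ be independent
  identically distributed centred random variables with
  $\E|\eta_1|^r<\infty$. Then, with $B_r=(2/M_1)^rM_r$,
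  \[
    \E|\eta_1+\cdots+\eta_k|^r\leq B_r\,k^{r/2}\,\E|\eta_1|^r.
  \]
\end{lemma}

\begin{proof}
  Take copies $\eta_l'$ of $\eta_l$ and standard normal variables
  $\gamma_l$, with all variables independent. The differences
  $\zeta_l=\eta_l-\eta_l'$ are symmetric, so $\sum_l\gamma_l\zeta_l$
  has the same law as $\sum_l|\gamma_l|\zeta_l$. The conditional mean
  of the latter sum given $\eta_1,\ldots,\eta_k$ is $M_1\sum_l\eta_l$.
  Using Jensen's inequality twice, we get
  \[
    M_1^r\,\E\Big|\sum_l\eta_l\Big|^r
    \leq\E\Big|\sum_l\gamma_l\zeta_l\Big|^r
    =M_r\,\E\Big(\sum_l\zeta_l^2\Big)^{r/2}
    \leq M_r\,k^{r/2}\,\E|\zeta_1|^r,
  \]
  and $\E|\zeta_1|^r\leq2^r\E|\eta_1|^r$.
\end{proof}

\begin{lemma}[Doob's inequality. See Theorem~4.4.2 in \cite{Dur}]
  \label{lem:doob}
  If $V_0,\ldots,V_N$ is a nonnegative submartingale and $\delta>0$,
  then $\P\{\max_kV_k\geq\delta\}\leq\delta^{-1}\E V_N$.
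\end{lemma}

\begin{theorem}[Lindeberg's theorem. See Proposition~2.27 in \cite{vdV}]
  \label{thm:clt}
  For each $n$, let $U_{n,1},\ldots,U_{n,k_n}$ be independent
  identically distributed centred random vectors in $\R^2$ whose
  covariance matrix $\Sigma$ does not depend on $n$. If
  $k_n/n\to\tau\in(0,\infty)$ and the sequence $\|U_{n,1}\|_2^2$ is
  uniformly integrable, then $n^{-1/2}(U_{n,1}+\cdots+U_{n,k_n})$
  converges in distribution to $\sN(0,\tau\Sigma)$.
\end{theorem}

In this special case Lindeberg's condition reads
$(k_n/n)\,\E\big[\|U_{n,1}\|_2^2\one_{\|U_{n,1}\|_2>\eps\sqrt n}\big]\to0$
for every $\eps>0$, and it holds by uniform integrability.

\section{Convergence of the $\ell_p$-distances along the path}
\label{sec:conv}

Throughout this section the assumptions of Theorem~\ref{thm:main} are
in force, and $x_+=\max(x,0)$. For $s,t\in[0,1]$ put
\[
  \rho_n(s,t)=n^{-1/2}\big\|S_{\nt}^{(d)}-S_{\ns}^{(d)}\big\|_p,
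  \qquad
  \rho(s,t)=\sigma M_p^{1/p}\sqrt{|t-s|}.
\]
Both functions are symmetric and satisfy the triangle inequality.

\begin{theorem}[Convergence in mean at fixed times]
  \label{thm:fixed}
  For all $s,t\in[0,1]$,
  \[
    \E\big|\rho_n(s,t)-\rho(s,t)\big|\to0\qquad\text{as}\ n\to\infty.
  \]
\end{theorem}

\begin{proof}
  We may assume that $s<t$. Let $G\sim\sN(0,(t-s)\sigma^2)$ and
  $Y_{n,i}=n^{-1/2}\sum_{\ns<k\leq\nt}\xi_{k,i}$, so that
  \[
    \rho_n(s,t)^p=\frac1d\sum_{i=1}^d|Y_{n,i}|^p,\qquad
    \rho(s,t)^p=\E|G|^p.
  \]
  Since $|a-b|^p\leq|a^p-b^p|$ for $a,b\geq0$, it is enough to prove
  convergence in mean of these $p$-th powers.

  Fix $K>0$ and set $g(x)=\min(|x|^p,K)-\E\min(|G|^p,K)$. This function
  is continuous, $|g|\leq K$ and $\E g(G)=0$. The variables
  $Y_{n,1},\ldots,Y_{n,d}$ have the same law, whence
  \begin{equation}
    \label{eq:trunc}
    \E\big|\rho_n(s,t)^p-\rho(s,t)^p\big|
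    \leq\E\Big|\frac1d\sum_{i=1}^dg(Y_{n,i})\Big|
    +\E\big(|Y_{n,1}|^p-K\big)_++\E\big(|G|^p-K\big)_+.
  \end{equation}
  By the inequality $(|x|^p-K)_+\leq|x|^{2p}/K$ and
  Lemma~\ref{lem:moment}, the last two terms add up to at most $C/K$,
  where $C=B_{2p}\E|\xi|^{2p}+\E|G|^{2p}$.

  For the first term, let $n$ be so large that $d\geq2$, and choose
  indices $i_n\neq j_n$ that maximise $|\E[g(Y_{n,i})g(Y_{n,j})]|$ over
  $i\neq j$. Expanding the square gives
  \begin{equation}
    \label{eq:square}
    \E\Big(\frac1d\sum_{i=1}^dg(Y_{n,i})\Big)^2
    \leq\frac{K^2}{d}+\big|\E\big[g(Y_{n,i_n})g(Y_{n,j_n})\big]\big|.
  \end{equation}
  For each $n$, the vectors $(\xi_{k,i_n},\xi_{k,j_n})$, $\ns<k\leq\nt$,
  are independent, identically distributed and centred, with covariance
  matrix $\sigma^2I_2$. Their squared norms are uniformly integrable in
  $n$, being sums of two variables with the law of $\xi^2$. By
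  Theorem~\ref{thm:clt}, the pair $(Y_{n,i_n},Y_{n,j_n})$ converges in
  distribution to a pair of independent copies of $G$. Hence the
  right-hand side of \eqref{eq:square} tends to $(\E g(G))^2=0$.

  The upper limit of the left-hand side of \eqref{eq:trunc} is
  therefore at most $C/K$, and $K$ is arbitrary.
\end{proof}

\begin{theorem}[Uniform convergence]
  \label{thm:unif}
  As $n\to\infty$,
  \[
    D_n=\sup_{s,t\in[0,1]}\big|\rho_n(s,t)-\rho(s,t)\big|\to0
    \qquad\text{in probability}.
  \]
\end{theorem}

\begin{proof}
  Fix $m\in\N$. Let $t_j=j/m$ and
  $\delta=\rho(t_j,t_{j+1})=\sigma M_p^{1/p}m^{-1/2}$, and put
  \[
    \Delta_n=\max_{0\leq i,j\leq m}\big|\rho_n(t_i,t_j)-\rho(t_i,t_j)\big|,
    \qquad
    \omega_n=\max_{0\leq j<m}\ \max_{t\in[t_j,t_{j+1}]}\rho_n(t_j,t).
  \]
  Theorem~\ref{thm:fixed} gives $\E\Delta_n\to0$. Moving $s$ and $t$ to
  the left endpoints of their grid intervals changes $\rho_n(s,t)$ by
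  at most $2\omega_n$ and $\rho(s,t)$ by at most $2\delta$. Thus
  \begin{equation}
    \label{eq:grid}
    D_n\leq\Delta_n+2\omega_n+2\delta.
  \end{equation}

  The walk is a martingale, and the function
  $x\mapsto(n^{-1/2}\|x\|_p-\delta)_+$ is convex on $\R^d$. So, for
  each $j<m$,
  \[
    \Big(n^{-1/2}\big\|S_k^{(d)}-S_{\lfloor nt_j\rfloor}^{(d)}\big\|_p
    -\delta\Big)_+,\qquad
    \lfloor nt_j\rfloor\leq k\leq\lfloor nt_{j+1}\rfloor,
  \]
  is a nonnegative submartingale. Its last term is
  $(\rho_n(t_j,t_{j+1})-\delta)_+\leq\Delta_n$. Applying
  Lemma~\ref{lem:doob} and summing over $j$, we obtain
  $\P\{\omega_n\geq2\delta\}\leq m\delta^{-1}\E\Delta_n$. By
  \eqref{eq:grid} and Markov's inequality,
  \[
    \P\{D_n\geq7\delta\}
    \leq\P\{\Delta_n\geq\delta\}+\P\{\omega_n\geq2\delta\}
    \leq\frac{m+1}{\delta}\,\E\Delta_n\to0\qquad\text{as}\ n\to\infty.
  \]
  This proves the claim, since $\delta$ is arbitrarily small for large
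  $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The set $R=\{(n^{-1/2}S_{\nt}^{(d)},t):t\in[0,1]\}$ projects onto
  both $n^{-1/2}\sZ_n^{(d)}$ and $[0,1]$. By \eqref{eq:GH}, the
  distance between the two spaces is at most $D_n/2$, which tends to
  zero in probability by Theorem~\ref{thm:unif}.
\end{proof}

\begin{remark}
  Theorem~\ref{thm:main} remains true if the condition
  $\E|\xi|^{2p}<\infty$ is replaced by $\E|\xi|^q<\infty$ with
  $q=\max(p,2)$, all other assumptions being kept. Indeed, the moment
  of order $2p$ was used only in \eqref{eq:trunc}, to ensure that
  \begin{equation}
    \label{eq:ui}
    \lim_{K\to\infty}\sup_n\E\big(|Y_{n,1}|^p-K\big)_+=0.
  \end{equation}
  Under the weaker condition this follows from the usual splitting of
  the summands, which also appears in the proof of
  \cite[Theorem~2.3]{Jin}. For $A>0$ let
  $\xi'=\xi\one_{|\xi|\leq A}-\E[\xi\one_{|\xi|\leq A}]$ and
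  $\xi''=\xi-\xi'$. Splitting each $\xi_{k,1}$ in the same way gives
  $Y_{n,1}=Y_n'+Y_n''$. Since $|Y_{n,1}|\leq2\max(|Y_n'|,|Y_n''|)$,
  Lemma~\ref{lem:moment} yields
  \[
    \E\big(|Y_{n,1}|^p-K\big)_+
    \leq\frac{\E|2Y_n'|^{2p}}{K}+\E|2Y_n''|^p
    \leq\frac{B_{2p}(4A)^{2p}}{K}+2^p\big(B_q\E|\xi''|^q\big)^{p/q}.
  \]
  Letting first $K\to\infty$ and then $A\to\infty$ proves \eqref{eq:ui}.
\end{remark}

\end{document}
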